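# The Price of Keeping All History: Fixed-Rate Multiplicative Weights Has Worst-Case Exploitability $T^{-1/n}$ in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual Double Oracle (VDO) solves two-player zero-sum games by giving every discovered strategy the weight it would hold in one uninterrupted run of Multiplicative Weights Update (MWU). Its analysis tunes the learning rate to the horizon and to the final population size. At a fixed learning rate, regret bounds do not even give convergence, although a $T^{-1/2}$ rate has been conjectured.

We determine the worst-case exponent when both players update simultaneously, with exact payoffs and a common fixed rate $\eta>0$. If one player has at most $n$ strategies, the averages of MWU have exploitability $O(T^{-1/n})$, with a constant that depends on the instance. For every $n\ge2$ and every $\eta$, there is an $n\times n$ game with payoffs in $[-1,1]$ in which MWU from uniform weights has exploitability $\Theta(T^{-1/n})$. The conjectured rate therefore fails from three strategies onwards.

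For fixed-rate VDO with $k$ strategies per player in the final populations, we prove $O(T^{-1/k})$, and for $k\ge4$ we show that $\Theta(T^{-1/(k-2)})$ occurs. The slow runs come from an **energy cascade** through nested oscillations, whose existence we prove by a topological argument.

## CCS CONCEPTS

• **Theory of computation** → **Convergence and learning in games**; *Online learning algorithms.*

## KEYWORDS

multiplicative weights, fixed learning rate, double oracle, zero-sum games, convergence rates

## 1 INTRODUCTION

Large zero-sum games are often solved by growing a small population of strategies. **Double Oracle (DO)** [13] solves each restricted game exactly. **Online Double Oracle (ODO)** [7] runs **Multiplicative Weights Update (MWU)** on the population and restarts it at each expansion. **Virtual Double Oracle (VDO)**, due to Wang, Aristi Reina and Papadaki [17], removes the restarts. It plays a softmax of utilities against the opponent's entire history, with inverse temperature $\lambda=\eta T$ after $T$ rounds. Its aim is to inherit the $O(\sqrt{\ln k/T})$ rate of a single *virtual* MWU run over the $k$ strategies eventually discovered.

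That rate needs $\eta\approx\sqrt{\ln k/T}$, but $k$ is known only afterwards, and often so is $T$. A later version of the work [18] proves a conditional $O(\sqrt{k/T})$ bound, again at a tuned rate, and runs its experiments at the constant rate $\eta=1/11$. For constant $\eta$, regret analysis bounds the exploitability of the virtual run only by $O(\eta+\ln k/(\eta T))$, which does not tend to zero. How fast, then, does the run that VDO imitates converge?

Bailey and Piliouras [3] proved the rate $T^{-1/2}$ for fixed-step gradient descent in $2\times2$ games. They conjectured that it extends to larger games and to other regularised learners. We show that for MWU the number of strategies instead enters the *exponent*.

The reason is that MWU orbits an interior equilibrium and gains a little energy whenever a player switches strategy. Larger orbits switch less often, which limits the growth. But a game can contain several oscillations. A small, fast one can produce energy and pass it to a slower one, thereby staying small and fast. We prove that $n-1$ oscillations can keep up this transfer for ever.

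Our contributions are as follows. All concern simultaneous updates with exact payoffs and a fixed $\eta$, and all constants may depend on the instance.

- *Upper bound.* MWU has exploitability $O(T^{-1/n})$ whenever one player has at most $n$ strategies (Theorem 6).
- *Matching lower bound.* For every $n\ge2$ and every $\eta$, however small, some $n\times n$ game attains this rate from uniform weights (Theorem 7). This is the main result.
- *Warm starts.* In one explicit $n\times n$ game, the same rate occurs for every $\eta$ from some initial weights arbitrarily close to equilibrium (Theorem 7).
- *Consequences for VDO.* The worst-case exponent of VDO lies between $1/k$ and $1/(k-2)$ for $k\ge4$ (Theorem 10).

Sections 2 and 3 give background and related work. Section 4 describes the cascade, Sections 5 and 6 state the rates, and Section 7 concludes. The longer proofs are in the appendices.

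## 2 BACKGROUND

### 2.1 Two-Player Zero-Sum Games

The players choose mixed strategies $x\in\Delta(S_1)$ and $y\in\Delta(S_2)$ over finite sets. Player 1 receives $x^\top Ay$ and player 2 its negative. Rounds are numbered from $0$, and $\bar x_T,\bar y_T$ are the averages of the first $T$ rounds.

**Definition 1 (Exploitability).** The exploitability of a run after $T$ rounds is
$$\mathrm{Exploit}_T=\max_s(A\bar y_T)_s-\min_s(A^\top\bar x_T)_s .$$

### 2.2 Multiplicative Weights Update

Starting from strictly positive $x_0,y_0$, MWU plays
$$x_{t+1}(s)\propto x_t(s)\,e^{\eta(Ay_t)_s},\qquad y_{t+1}(s)\propto y_t(s)\,e^{-\eta(A^\top x_t)_s}.$$
Rate $\eta$ on $A$ gives the same run as rate $1$ on $\eta A$. The following identity is standard [2, 14].

**Lemma 2 (Energy).** *For mixed strategies $x^*,y^*$, let $H(t)=-\langle x^*,\ln x_t\rangle-\langle y^*,\ln y_t\rangle$.*

*(i) If $x^{*\top}Ay_t=x_t^\top Ay^*$, then $H(t+1)-H(t)=\mathrm{KL}(x_t\|x_{t+1})+\mathrm{KL}(y_t\|y_{t+1})$.*

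*(ii) If $x^{*\top}A=0$ and $Ay^*=0$, then $\eta T\,\mathrm{Exploit}_T=H(T)+O(1)$.*

*Proof.* By the update rule,
$$\Big\langle x_t-x^*,\ln\frac{x_{t+1}}{x_t}\Big\rangle+\Big\langle y_t-y^*,\ln\frac{y_{t+1}}{y_t}\Big\rangle=\eta\,(x_t^\top Ay^*-x^{*\top}Ay_t),$$
which gives (i). For (ii), $-\langle x^*,\ln x_T\rangle$ differs by a constant from $\ln\sum_sx_0(s)e^{\eta T(A\bar y_T)_s}$, which is $\eta T\max_s(A\bar y_T)_s+O(1)$. The second player is treated in the same way. □

### 2.3 Virtual Double Oracle

> **Algorithm 1** VDO at a fixed rate $\eta$ [17, 18]
>
> Each population starts with one strategy. In every round:
> 1. Both players simultaneously play the softmax, over their own population, of $\eta$ times the cumulative payoff against all past opponent play.
> 2. Each player computes a full-game best response to a *target* mixture and adds it if it is new.

The target is either the opponent's average since the player's last discovery [17] or the opponent's overall average [18]. Our results cover both.

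## 3 RELATED WORK

*Fixed learning rates.* Beyond $2\times2$ games [3], Lazarsfeld et al. [11] obtain $O(\sqrt T)$ regret for constant-step gradient descent under symmetric learning in generalised Rock–Paper–Scissors. MWU is known to move away from interior equilibria [2], to expand volume [5], and to suffer $\Omega(\sqrt T)$ regret in self-play [4]. Convergence of its averages without a rate follows from the theory of weakened fictitious play [12]. We know of no earlier example in which fixed-rate MWU converges polynomially more slowly than $T^{-1/2}$.

*Fictitious play.* This is the limit $\eta\to\infty$. Robinson's induction [15] gives the rate $O(T^{-1/(|S_1|+|S_2|-2)})$ [16], and our upper bound uses her idea of deleting strategies that are out of contention. Daskalakis and Pan [6] obtain $\Omega(T^{-1/n})$ with adversarial tie-breaking. Y. Wang [19] obtains $\Omega(T^{-1/3})$ in a $10\times10$ game with no ties after the first step. Abernethy, Lazarsfeld and Wibisono [1] obtain arbitrarily slow polynomial rates.

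The idea of repeatedly resetting a fast inner cycle comes from [6, 19]. Those constructions follow exact sequences of pure strategies, which MWU perturbs at every switch. Our construction needs only approximate information about the dynamics.

*Dynamical systems.* Selecting an orbit by passing it through a chain of windows is the method of covering relations [20]. Gelfreich and Turaev [9] construct orbits that gain energy from a slowly varying parameter. In our setting, each oscillation is the slow parameter of the one before it.

## 4 THE ENERGY CASCADE

In this section $\eta=1$ and $d=n-1$.

### 4.1 A Stopping Game

Strategy $s\le d$ means "stop at stage $s$", and strategy $n$ means "never stop". At every stage that both players reach, they play a biased game of matching pennies with the actions *stop* and *continue*.

**Definition 3 (Stopping game).** Given $b>0$ and $0<\theta\le\frac12$, define stakes $\beta_1=b$ and $\beta_{l+1}=\theta^l\beta_l$. For $\boldsymbol\alpha=(\alpha,\alpha')\in(0,1)^{2d}$, let
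$$A_{ss'}=\sum_{l=1}^d\beta_l\big(\mathbf 1[s>l]-\alpha_l\mathbf 1[s\ge l]\big)\big(\mathbf 1[s'>l]-\alpha'_l\mathbf 1[s'\ge l]\big).$$

We describe $x$ by
$$P_l=\sum_{s>l}x(s),\qquad p_l=\frac{P_l}{P_{l-1}},\qquad u_l=\ln\frac{p_l}{1-p_l},$$
and $y$ by the corresponding $Q_l,q_l,v_l$. A *state* is a point $(p,q)\in(0,1)^{2d}$.

The state $\boldsymbol\alpha$ is an equilibrium satisfying $x^{*\top}A=0$ and $Ay^*=0$. From now on, $H$ is the energy of Lemma 2 for this equilibrium. Uniform weights correspond to $p_l=q_l=\alpha_l^\circ:=(n-l)/(n-l+1)$. We write $\mathcal B_\delta$ for the closed cube of radius $\delta$ around $(\alpha^\circ,\alpha^\circ)$.

Let $\chi_\kappa(u)=\ln(1+e^u)-\kappa u$. If $x^*$ is any strategy with continuation probabilities $\kappa_j$, the chain rule gives
$$-\langle x^*,\ln x\rangle=\sum_j\kappa_1\cdots\kappa_{j-1}\,\chi_{\kappa_j}(u_j).\tag{1}$$
Writing $\Delta$ for the change in one round, convexity gives
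$$0\le\chi_{p_j}(u_j+\Delta u_j)-\chi_{p_j}(u_j)\le|\Delta p_j|\,|\Delta u_j|.\tag{2}$$

Finally, let $a_l$ be the expected payoff from later stages, given that both players continue at stage $l$:
$$a_d=0,\qquad a_{l-1}=\beta_l(p_l-\alpha_l)(q_l-\alpha'_l)+p_lq_la_l.\tag{3}$$
It satisfies $|a_l|\le2\theta^l\beta_l$.

**Lemma 4 (Stage dynamics).** *One round of MWU gives*
$$\Delta u_l=\beta_lQ_{l-1}(q_l-\alpha'_l)+h_l,\qquad \Delta v_l=-\beta_lP_{l-1}(p_l-\alpha_l)+h'_l,$$
*where $|h_l|\le2\theta^l\beta_lQ_l$ and $|h'_l|\le2\theta^l\beta_lP_l$. Moreover, $h_l-a_lQ_l$ and $h'_l+a_lP_l$ are both $O\big(\sum_{j>l}(|\Delta p_j|+|\Delta q_j|)\big)$.*

*Proof.* For $s>l$ we have $(Ay)_s-(Ay)_l=\beta_lQ_{l-1}(q_l-\alpha_l')+\gamma_s$, where $\gamma_s$ is the contribution of the stages after $l$. Thus $|\gamma_s|\le2\theta^l\beta_lQ_l$. Let $\hat x$ be $x$ conditioned on $s>l$. Then
$$h_l=\ln\mathbb E_{\hat x_t}e^\gamma=\mathbb E_{\hat x_t}\gamma+\mathrm{KL}(\hat x_t\|\hat x_{t+1}).$$
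The expectation of $\gamma$ is $a_lQ_l$, and (1) and (2) bound the divergence. The argument for $v_l$ is the same. □

### 4.2 Passing Energy Between Stages

This subsection gives the intuition and then the precise statement.

By Lemma 4, the point $(u_l,v_l)$ circles the origin clockwise. When its amplitude $R_l=|u_l|+|v_l|$ is large, a turn takes time proportional to $R_l$. The shape of its path depends on $a_l$, which jumps whenever stage $l+1$ crosses an axis. The jump enlarges or shrinks the orbit of stage $l$, according to where that stage is at the time. Well-timed jumps therefore move energy from stage $l$ to stage $l+1$.

Suppose the timing holds $R_l$ at order $\nu^l$. Stage 1 gains a constant amount of energy per turn, so $H$ grows at rate $1/\nu$. Since $H$ is of order $\nu^d$, it grows like $t^{1-1/n}$.

Infinitely many jumps must be timed using finitely many initial coordinates. This is possible because a small timing error at one jump changes the period, and so causes a large error at the next.

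**Proposition 5 (Cascade).** *For each $n\ge2$ there is $\theta>0$ such that the following holds for $\delta=\theta^d$ and every $b>0$. Call an orbit* slow *if $H(t)=\Theta(t^{1-1/n})$ as $t\to\infty$.*

*(i) For every $\boldsymbol\alpha\in\mathcal B_\delta$, slow orbits start arbitrarily close to the equilibrium.*

*(ii) For every continuous map $\psi:\mathcal B_\delta\to\mathcal B_{\delta/2}$, there is $\boldsymbol\alpha\in\mathcal B_\delta$ whose game has a slow orbit starting at the state $\psi(\boldsymbol\alpha)$.*

The proof is in Appendix A. It **(1)** prescribes a schedule for the jumps, **(2)** estimates each stage between jumps, **(3)** shows that leaving the schedule early and leaving it late can be told apart, and **(4)** applies the Poincaré–Miranda theorem to find an orbit that does neither.

## 5 THEORETICAL RESULTS

### 5.1 Upper Bound

Let $r(A)$ be the rank of the form $x^\top Ay$ restricted to vectors whose coordinates sum to zero. Then $r(A)+1\le\min(|S_1|,|S_2|)$.

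**Theorem 6 (Upper bound).** *For every finite game $A$, every $\eta>0$ and all positive initial weights, MWU satisfies $\mathrm{Exploit}_T=O(T^{-1/(r(A)+1)})$. The constant depends on $A$, $\eta$ and the initial weights.*

The proof (Appendix B) is an induction over submatrices. Blocks of time in which the contending strategies have lower rank are handled by induction. All other blocks together contribute only a bounded multiple of one block length.

### 5.2 Matching Lower Bound

**Theorem 7 (Lower bound).** *Let $n\ge2$.*

*(i) For every $\eta>0$ there is $A\in[-1,1]^{n\times n}$ on which MWU from uniform weights has $\mathrm{Exploit}_T=\Theta(T^{-1/n})$.*

*(ii) There is one game $A^\circ\in[-1,1]^{n\times n}$, with a uniform equilibrium, such that for every $\eta>0$, every neighbourhood of that equilibrium contains initial weights giving $\mathrm{Exploit}_T=\Theta(T^{-1/n})$.*

*Proof.* Take $b=\eta/2$ and divide the matrix of Definition 3 by $\eta$. Its entries then lie in $[-1,1]$. For (i), use Proposition 5(ii) with $\psi$ constantly equal to the uniform state. For (ii), use Proposition 5(i) with $\boldsymbol\alpha=(\alpha^\circ,\alpha^\circ)$, noting that the rescaled matrix does not depend on $\eta$. Lemma 2(ii) converts energy into exploitability. □

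**Corollary 8.** *For every fixed $\eta$, the $O(T^{-1/2})$ rate holds for MWU in all games where one player has two strategies, and fails in some $3\times3$ game. No rate $O(T^{-c})$ with $c>0$ holds in all finite zero-sum games.*

**Remark 9 (Scope).** Each lower bound concerns one game and one infinite run. The parameters in Theorem 7(i) and the initial weights in Theorem 7(ii) are obtained non-constructively. We make no claim about typical games, and the results do not conflict with bounds for tuned or decreasing rates.

## 6 CONSEQUENCES FOR VIRTUAL DOUBLE ORACLE

Theorem 7 concerns the virtual run, in which every strategy is available from the start. The conclusion survives when the strategies must be discovered.

**Theorem 10 (Fixed-rate VDO).** *Fix $\eta>0$ and either choice of target in Algorithm 1.*

*(i) Every run in a finite game has $\mathrm{Exploit}_T=O(T^{-1/k})$, where $k$ is the size of the smaller final population. The constant depends on the run.*

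*(ii) For every $k\ge4$ there are a game in $[-1,1]^{k\times k}$ and a pair of initial strategies such that VDO discovers every strategy, each as a unique best response, and has $\mathrm{Exploit}_T=\Theta(T^{-1/(k-2)})$.*

The proof (Appendix C) adds two *guide* strategies to the stopping game. They make the oracle reveal all the other strategies, and then their weights decay exponentially.

## 7 CONCLUSION

The worst-case rate of fixed-rate MWU in $n\times n$ zero-sum games is $T^{-1/n}$, for every learning rate. Reconstructing the full history at a fixed rate therefore cannot make the dependence on population size logarithmic. Neither a smaller constant rate nor proximity to equilibrium changes the worst-case exponent.

*Future work* includes the rate in almost every game, and the corresponding question for alternating updates.

## A PROOF OF PROPOSITION 5

*Constants.* We first choose $\theta$ small in terms of $n$. Then $b$ is arbitrary, and finally a parameter $L$ is taken large.

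- Constants in $O_n$, $\asymp_n$ and $c_n$ depend on $n$ alone.
- Constants in $O$, $\asymp$ and $c$ may also depend on $\theta$ and $b$, but not on $L$, $\boldsymbol\alpha$, the orbit or the time.
- The symbol $o(1)$ refers to $L\to\infty$, uniformly in $\boldsymbol\alpha$, the orbit and the time. Such terms can be absorbed into $O_n(\delta)$.

*Continuous time.* Interpolate $u_l,v_l$ linearly between rounds, so that their speeds are $O(1)$. Keep $p_l,q_l,P_l,Q_l,a_l$ constant during each round. For an interval $I$, define the *clocks* $X_l(I)=\int_IP_l$ and $Y_l(I)=\int_IQ_l$.

*Phases.* While $R_l=|u_l|+|v_l|>0$, define a continuous real phase $\phi_l$ as follows. The point $(u_l,v_l)/R_l$ equals $(0,1),(1,0),(0,-1),(-1,0)$ when $\phi_l\equiv0,1,2,3\pmod4$, and is linear in $\phi_l$ in between.

*Stage energies.* For $|a|\le2\theta^l\beta_l$, and with $u^+=\max(u,0)$, put
$$\kappa_l(a)=\frac{\alpha_l^\circ\beta_l}{\beta_l+a},\qquad e_l(t;a)=u_l^++v_l^+-\kappa_l(a)(u_l+v_l),\qquad e_l(t)=e_l(t;0).$$
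Since $\frac12\le\alpha^\circ_l\le1-\frac1n$,
$$e_l(t;a)\asymp_nR_l,\qquad \frac{e_l(t;a)}{e_l(t;\tilde a)}=1+O_n\Big(\frac{|a-\tilde a|}{\beta_l}\Big).\tag{4}$$

### Step 1: The schedule

For $l<d$ and $j\ge0$, *leg $j$ of stage $l$* is the period in which $\phi_{l+1}\in[j,j+1]$. Let $(\bar p,\bar q)$ be $(1,1),(1,0),(0,0),(0,1)$ for $j\equiv0,1,2,3\pmod 4$, and set
$$a_{l,j}=\beta_{l+1}(\bar p-\alpha^\circ_{l+1})(\bar q-\alpha^\circ_{l+1}),\qquad \kappa_{l,j}=\kappa_l(a_{l,j}),$$
$$\Gamma_{l,j}=\frac{4(\beta_l+a_{l,j})\,\kappa_{l,j}(1-\kappa_{l,j})^2}{|a_{l,j}|}.$$
We have $(-1)^ja_{l,j}\asymp_n\theta^l\beta_l$, and hence
$$(-1)^j(\kappa_{l,j-1}-\kappa_{l,j})\asymp_n\theta^l.\tag{5}$$

Define target ratios $\nu_{l,j}$ and target phases $M_{l,j}$ downwards in $l$, starting from $\nu_{d-1,j}=L+j/L^2$. Given $\nu_{l,\cdot}$, let $M_{l,0}=0$ and choose $M_{l,j+1}$ within $2$ of $M_{l,j}+\Gamma_{l,j}\nu_{l,j}$, subject to
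$$M_{l,j}\equiv\tfrac32\pmod 4\ \text{ for odd }j,\qquad M_{l,j}\equiv\tfrac72\pmod4\ \text{ for even }j\ge2.$$
Then put $\nu_{l-1,i}=\nu_{l,j}$ for $M_{l,j}\le i<M_{l,j+1}$.

For $j\ge1$, define the *obstacles*
$$G^+_{l,j}=\{\phi_{l+1}\le j,\ \phi_l\ge M_{l,j}+\tfrac14\},\qquad G^-_{l,j}=\{\phi_{l+1}\ge j,\ \phi_l\le M_{l,j}-\tfrac14\}.$$
The *label* of $G^\pm_{l,j}$ is the sign $\pm(-1)^j$.

An orbit is *on schedule* on $[0,t]$ if all $R_l$ stay positive and the phases avoid the interior of every obstacle. Stage $l$ *passes gate $j$ with offset $\xi$* if $\phi_l-M_{l,j}=\xi\in[-\frac14,\frac14]$ at the time when $\phi_{l+1}=j$.

For $\zeta\in[-1,1]^{d-1}$, define an initial state $z(\zeta)$. All $u_l$ and all phases are $0$, and $v_d=L^{d+2}$. The other $v_l>0$ are determined downwards by
$$L\,e_l(0;a_{l,0})=(1+\theta^l\zeta_l)\,e_{l+1}(0).\tag{6}$$
We regard gate $0$ as passed at time $0$.

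Let $\nu(t)=L+\phi_d(t)^+/L^2$. Call the orbit *balanced* while
$$\tfrac12\le\frac{e_{l+1}}{\nu e_l}\le2\quad(l<d),\qquad e_d\ge L\nu^d.\tag{7}$$
These inequalities are strict at time $0$. They imply $R_{l+1}\asymp_n\nu R_l$, $R_1\ge c_nL\nu$ and, by (1), $H\asymp_nR_d$.

In Steps 2–4 the orbit is on schedule and balanced on $[0,t^*]$, and all intervals are cut off at $t^*$.

### Step 2: Basic estimates

**(a) Direction and variation.** By Lemma 4, if $|v_l|$ exceeds a large constant, then $\dot u_l$ has the sign of $v_l$ and size $\asymp Q_{l-1}$. If $|u_l|$ exceeds it, then $\dot v_l$ has the sign of $-u_l$ and size $\asymp P_{l-1}$. So $\phi_l$ takes each multiple of $\frac14$ at most once, and crosses it upwards. In particular, an orbit that stays on schedule beyond a gate has passed it.

Let $\mathcal V_l(I)$ be the sum of the total variations of $p_l$ and $q_l$ on $I$, and let $R=\min_IR_l$. If $|I|\le cR$, one coordinate has modulus at least $R/4$ throughout $I$. Its probability then varies by $o(1)$, and the other probability is monotone. Thus
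$$\mathcal V_l(I)\le2\ \text{ if }|I|\le cR,\qquad \mathcal V_l(I)=O(1+|I|/R)\ \text{ in general}.\tag{8}$$

**(b) Slow change.** By Lemma 2, (1), (2) and (8), $H$ changes over $I$ by $O(1+|I|/\min_IR_1)$. Also $|\dot\phi_d|=O(1/R_d)$. So on an interval of length $O(R_d)$, both $H$ and $\nu$ vary by a factor $1+o(1)$, and each $R_l$ varies by a factor $O_n(1)$.

On such an interval we may therefore write $R_l$ without specifying the time. We also fix a threshold $R_0\asymp_n\sqrt{R_1}$. Since $R_d=O(R_1^d)$, we have $R_de^{-R_0}=o(1)$.

**(c) Clocks.** Lemma 4 gives $\dot u_l\le\beta_l(2Q_l-Q_{l-1}/4)$ and $-\dot v_l\le\beta_l(2P_l-P_{l-1}/4)$. Integrating and using induction from $P_0=Q_0=1$ gives
$$X_l(I),\ Y_l(I)\ge c|I|-O(R_l).\tag{9}$$

**(d) Quarter-turns.** Consider a quarter-turn with $u_l,v_l\ge0$, the others being alike. While $u_l\le R_0$ it increases, and while $v_l\le R_0$ it decreases. So the quarter-turn consists of an *entry*, where $u_l\le R_0$, then a *middle*, and then an *exit*, where $v_l\le R_0$.

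Apply (a) and (9) to its first $CR_l$ rounds, for a large constant $C$. The entry and exit last $O(R_{l-1})$ rounds, and the middle lasts $O(R_l)$. Since speeds are bounded, a completed quarter-turn lasts $\asymp R_l$.

In the middle, $(p_l,q_l)$ is within $O(e^{-R_0})$ of a corner of the unit square and has variation $o(1)$. Over the whole quarter-turn, $\mathcal V_l\le3$.

**(e) Energy production.** In a round in which $u_1$ or $v_1$ reaches zero, that coordinate is $O(1)$ and moves by $\asymp1$. By Lemma 2 and (1), such a round raises $H$ by at least $c$. By (b), a quarter-turn of stage 1 raises $H$ by $O(1)$. Hence $H\asymp L^{d+2}+\phi_1$.

A completed quarter-turn of stage $d$ advances $\phi_1$ by $\asymp R_d/R_1\asymp\nu^{d-1}$, and an unfinished one by $O(\nu^{d-1})$. A completed one also raises $\nu^d$ by $\asymp\nu^{d-1}/L^2$. Summing,
$$H\asymp L^2\nu^d.\tag{10}$$

### Step 3: Stage energies are nearly conserved

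We claim that if $I=[s,t]$ has length $O(R_{\min(l+1,d)})$, then
$$\ln\frac{e_l(t;a_l(t))}{e_l(s;a_l(s))}=O_n\Big(\delta+\frac{\operatorname{Var}_I(a_l)}{\beta_l}\Big),\tag{11}$$
where $\operatorname{Var}_I$ denotes total variation.

Truncate the game after stage $l$, paying $a$ if both players continue. Solve it backwards from $m_l=a$ by means of the identity
$$\beta_j(p-\alpha_j)(q-\alpha_j')+m_jpq=(\beta_j+m_j)(p-\sigma_j)(q-\sigma'_j)+m_{j-1},$$
where
$$\sigma_j=\frac{\alpha_j\beta_j}{\beta_j+m_j},\qquad \sigma'_j=\frac{\alpha'_j\beta_j}{\beta_j+m_j},\qquad m_{j-1}=\frac{\alpha_j\alpha'_j\beta_jm_j}{\beta_j+m_j}.$$
Inductively $|m_j|\le2\theta^j\beta_j$ for $j\ge1$. So $\sigma_j,\sigma'_j\in[c_n,1-c_n]$, and their derivatives in $a$ are $O_n(1/\beta_l)$.

Let $w_j=\sigma_1\cdots\sigma_{j-1}$ and $w'_j=\sigma'_1\cdots\sigma'_{j-1}$, and define
$$E(t;a)=\frac1{w_l}\sum_{j\le l}\big[w_j\chi_{\sigma_j}(u_j)+w'_j\chi_{\sigma'_j}(v_j)\big].$$
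We have $w'_l/w_l=\prod_{j<l}\alpha'_j/\alpha_j=1+O_n(\delta)$, and the stages $j<l$ contribute $o(R_l)$. Therefore
$$E(t;a)=(1+O_n(\delta))\,e_l(t;a),\qquad \partial_a\ln E=O_n(1/\beta_l).\tag{12}$$

Fix a round $i$ and take $a=a_l(i)$. Let $x^*,y^*$ use $\sigma_j,\sigma_j'$ at the stages $j\le l$, and the current $p_j,q_j$ at later stages. By the backward identity, either strategy holds the payoff against the current opponent at $m_0$. So Lemma 2(i) applies to this pair.

Expand that identity by (1). Inequality (2) bounds both the divergences and the increments of the terms $j>l$. This leaves
$$E(i+1;a)-E(i;a)=O\Big(\sum_j(|\Delta p_j|+|\Delta q_j|)\Big).$$
By (8), these errors sum over $I$ to $O(1+\nu R_l/R_1)=o(R_l)$. The changes of $a$ between rounds are controlled by (12), and rounding $s,t$ to integers costs $O(1)$. This proves (11).

### Step 4: One leg

Consider leg $j$ of stage $l$, opened at time $\tau$ by a passed gate. It is a quarter-turn of stage $l+1$, so it has an entry, a middle and an exit. Write $\varepsilon=\theta^{l+1}\ge\delta$.

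**(a) Energies.** By (8), each stage after $l+1$ has variation at most $2$ on the leg. By (3) and Step 2(d), over the whole leg,
$$\operatorname{Var}(a_l)=O_n(\theta^l\beta_l),\qquad \operatorname{Var}(a_{l+1})=O_n(\varepsilon\beta_{l+1}).$$
Then (4) and (11) give, throughout the leg,
$$e_l(t)=(1+O_n(\theta^l))\,e_l(\tau),\qquad e_{l+1}(t)=(1+O_n(\varepsilon))\,e_{l+1}(\tau).\tag{13}$$

In the middle, both $|a_l-a_{l,j}|$ and $\operatorname{Var}(a_l)$ are $O_n(\varepsilon\beta_l)$. So $e_l(\cdot\,;a_{l,j})$ is constant there up to a factor $1+O_n(\varepsilon)$.

An entry or exit adjoining a *passed* gate is short even on the scale $R_l$. At an even gate, $u_{l+1}=0$ and $v_l\ge R_l/4$. Hence $Q_l\ge Q_{l-1}/2$ within $cR_l$ rounds of the gate. By (9) for $Y_{l-1}$, the coordinate $u_{l+1}$ crosses $[-R_0,R_0]$ in $O(R_{l-1})=o(R_l)$ rounds. At an odd gate, $v_{l+1}=0$ and $u_l\ge R_l/4$, and the same argument applies. Therefore
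$$e_l(t;a_{l,j})=(1+O_n(\varepsilon))\,e,\qquad\text{where } e:=e_l(\tau;a_{l,j}).\tag{14}$$
This holds throughout the middle, and also at gate $j+1$ if that gate is passed.

**(b) Counting turns.** Suppose $j$ is even. During the leg, $v_{l+1}$ moves to zero. Let $f(t)=1-|v_{l+1}(t)|/|v_{l+1}(\tau)|$, which lies in $[-o(1),1]$.

At the start, $e_{l+1}(\tau)=|\bar q-\alpha^\circ_{l+1}|\,|v_{l+1}(\tau)|$. In the middle, Lemma 4 gives
$$|\dot v_{l+1}|=\beta_{l+1}P_l\big(|\bar p-\alpha^\circ_{l+1}|+O_n(\varepsilon)\big).$$
The entry and exit last $o(R_{l+1})$ rounds. Hence
$$X_l([\tau,t])=(f(t)+O_n(\varepsilon))\,\frac{e_{l+1}(\tau)}{|a_{l,j}|}.\tag{15}$$

Now consider a full turn of stage $l$ inside the middle of the leg, and write $\kappa=\kappa_{l,j}$. Up to $o(R_l)$, the clock $X_l$ advances only while $u_l>R_0$. At those times Lemma 4 gives
$$\dot v_l=-(1+O_n(\varepsilon))(\beta_l+a_{l,j})(1-\kappa)P_l,$$
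apart from errors of total size $O(1)$. By (14), while $u_l>0$ the coordinate $v_l$ falls from $e/(1-\kappa)$ to $-e/\kappa$, up to factors $1+O_n(\varepsilon)$. So a full turn advances $X_l$ by
$$(1+O_n(\varepsilon))\,\frac{e}{(\beta_l+a_{l,j})\,\kappa(1-\kappa)^2}.\tag{16}$$
The entry, the exit and unfinished turns last $O(R_l)$ rounds in total, and change $\phi_l$ by $O(1)$.

For odd $j$, exchange $u$ with $v$ and $X$ with $Y$. While $v_l>0$, the coordinate $u_l$ rises through the same range at the same rate per unit of $Y_l$. So (15) and (16) hold for $Y_l$.

Define the *slowness* of the leg by $\Lambda_{l,j}=\nu_{l,j}\,e/e_{l+1}(\tau)$.

On schedule, $\phi_l$ stays in $[M_{l,j}-\frac14,M_{l,j+1}+\frac14]$ during leg $j$, at every stage. Neighbouring terms of each sequence $\nu_{l,\cdot}$ differ by at most $L^{-2}$. Downward induction on $l$ therefore gives $\nu_{l,j}=\nu(t)+O_n(1)$ during the leg. By (7), $\Lambda_{l,j}\asymp_n1$.

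Dividing (15) by (16), and using the definition of $\Gamma_{l,j}$, gives
$$\frac{\phi_l(t)-M_{l,j}}{M_{l,j+1}-M_{l,j}}=\frac{f(t)}{\Lambda_{l,j}}+O_n(\theta^{l+1}).\tag{17}$$

**(c) The next gate.** Suppose gate $j+1$ is passed with offset $\xi$. There $f=1$, so (17) forces $\Lambda_{l,j}=1+O_n(\varepsilon)$.

At the gate, $u_l+v_l=2(-1)^{j+1}R_l\xi$. By (5), replacing $a_{l,j}$ with $a_{l,j+1}$ changes the stage energy by
$$(\kappa_{l,j}-\kappa_{l,j+1})(u_l+v_l)=2\,|\kappa_{l,j}-\kappa_{l,j+1}|\,R_l\,\xi.$$
Together with (13) and (14), this yields
$$\Lambda_{l,j+1}=1+g\xi+O_n(\theta^{l+1})\qquad\text{for some positive } g\asymp_n\theta^l.\tag{18}$$
By (6), the first leg has $\Lambda_{l,0}=1+\theta^l\zeta_l$.

### Step 5: Consequences of staying on schedule

**(a) Balance is automatic.** By (18), every leg opened so far has $\Lambda_{l,j}=1+O_n(\theta^l)$. Then (13) gives $e_{l+1}/(\nu e_l)=1+O_n(\theta)$, and (10) gives $e_d\ge2L\nu^d$. So (7) holds strictly at $t^*$. By continuity, an orbit is balanced for as long as it is on schedule.

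**(b) An orbit that is on schedule for ever is slow.** Fix $L$ and let $j\to\infty$. By (10), the $j$-th quarter-turn of stage $d$ has $H=\Theta(j^d)$ and lasts $\Theta(j^d)$ rounds. It thus occurs at time $\Theta(j^{d+1})$, and so $H(t)=\Theta(t^{1-1/n})$.

**(c) Slowness determines the next obstacle.** Take $\theta$ small enough that the errors in (17) and (18) are negligible beside $c_n\theta^l$.

- If $\Lambda_{l,j}\ge1+c_n\theta^l$, then (17) keeps $\phi_l<M_{l,j+1}-1$ throughout the leg. Gate $j+1$ cannot be passed. Among the obstacles of stage $l$ with index above $j$, only $G^-_{l,j+1}$ can be met on schedule.
- If $\Lambda_{l,j}\le1-c_n\theta^l$, then finishing the leg on schedule would give $\phi_l>M_{l,j+1}+1$, which is impossible. Among those obstacles, only $G^+_{l,j+1}$ can be met on schedule.

**(d) Labels are consistent.** *All obstacles of stage $l$ that an orbit meets while on schedule have the same label. If $\zeta_l=\pm1$, that label is $\pm$.*

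By Step 2(a), the orbit cannot meet both $G^+_{l,j}$ and $G^-_{l,j}$. Suppose it meets $G^\pm_{l,j}$ and also an obstacle of stage $l$ with a larger index. Then it passed gate $j$, necessarily with offset $\pm\frac14$. By (18) and (c), the second obstacle is $G^\mp_{l,j+1}$, which has the same label. The claim about $\zeta_l$ is (c) with $j=0$.

### Step 6: An orbit that stays on schedule

We use the Poincaré–Miranda theorem [10]. *Let a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ have its $i$-th component nonpositive on the lower $i$-th face and nonnegative on the upper $i$-th face, for every $i$. Then it has a zero.*

Let $\Omega=[-1,1]^{d-1}\times\mathcal B_\delta$. Each $\omega=(\zeta,\boldsymbol\alpha)\in\Omega$ specifies a game and an orbit from $z(\zeta)$. Fix a horizon $T$. Let $K_l^\pm$ consist of the face $\zeta_l=\pm1$, together with all $\omega$ whose orbit meets a stage-$l$ obstacle of label $\pm$, while on schedule, by time $T$.

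Orbits depend continuously on $\omega$, and on schedule all $R_l\ge1$. Hence being on schedule on $[0,t]$ is a closed condition on $(\omega,t)$. The obstacles are closed and locally finite, so each $K_l^\pm$ is closed. By Step 5(d), $K_l^+\cap K_l^-=\emptyset$. The continuous function
$$D_l(\omega)=\operatorname{dist}(\omega,K_l^-)-\operatorname{dist}(\omega,K_l^+)$$
is therefore positive on $K^+_l$ and negative on $K^-_l$.

An orbit that leaves the schedule meets an obstacle at its last time on schedule. So at any common zero of $D_1,\dots,D_{d-1}$, the orbit is on schedule on $[0,T]$.

For each fixed $\boldsymbol\alpha$, Poincaré–Miranda supplies such a zero. (If $d=1$, there are no obstacles and nothing to solve.) The sets of $\zeta$ that are on schedule up to time $T$ are thus nonempty, compact and nested. A point of their intersection gives a slow orbit.

### Step 7: Moving the starting point

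Let $F_{\boldsymbol\alpha}$ be one round of MWU, acting on log-weights modulo constants.

This map is injective. If $(x,y)$ and $(\tilde x,\tilde y)$ have the same image, the payoff terms cancel and give
$$\langle x-\tilde x,\ln x-\ln\tilde x\rangle+\langle y-\tilde y,\ln y-\ln\tilde y\rangle=0,$$
so the two states coincide. It moves points a bounded distance, so Brouwer's theorem shows that it is onto. Its inverse is locally bounded and has a closed graph, and is therefore jointly continuous in $\boldsymbol\alpha$ and the state.

At a fixed point, Lemma 4 forces $(p_l,q_l)=(\alpha_l,\alpha'_l)$ for $l=d,d-1,\dots,1$ in turn. So by Lemma 2, $F_{\boldsymbol\alpha}^{-1}$ strictly decreases $H$ everywhere except at $\boldsymbol\alpha$, the unique minimiser of $H$. The sublevel sets of $H$ are compact. On each of them, the decrease is bounded below outside any neighbourhood of $\boldsymbol\alpha$, uniformly in $\boldsymbol\alpha\in\mathcal B_\delta$. Hence
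$$F_{\boldsymbol\alpha}^{-N}z(\zeta)\to\boldsymbol\alpha\quad\text{as }N\to\infty,\text{ uniformly on }\Omega.$$
A time shift preserves slowness, so Step 6 now gives part (i).

For part (ii), fix $N$ such that $F_{\boldsymbol\alpha}^{-N}z(\zeta)$ is always within $\delta/2$ of $\boldsymbol\alpha$ in each of the coordinates $(p,q)$. The $2d$ components of
$$F_{\boldsymbol\alpha}^{-N}z(\zeta)-\psi(\boldsymbol\alpha)$$
then have the required signs on the corresponding faces of $\mathcal B_\delta$. Apply Poincaré–Miranda on $\Omega$ to these functions together with $D_1,\dots,D_{d-1}$.

For every $T$, this gives an $\omega$ that is on schedule up to $T$ and satisfies $F_{\boldsymbol\alpha}^N\psi(\boldsymbol\alpha)=z(\zeta)$. The sets of such $\omega$ are compact and nested. A point of their intersection proves (ii). □

## B PROOF OF THEOREM 6

Rescale so that $\eta=1$. Given mixed strategies $x_t,y_t$ and arbitrary initial scores $U_0,V_0$, put
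$$U_{t+1}=U_t+Ay_t,\qquad V_{t+1}=V_t-A^\top x_t,\qquad \Psi_t=\max U_t+\max V_t.$$
The *lag* of a strategy is the amount by which its score trails its player's highest score. Call the sequence a *$K$-run* if every strategy is always played with probability at most $Ke^{-\text{lag}}$.

MWU [8] is a $1$-run with $U_0=\ln x_0$ and $V_0=\ln y_0$, and $T\,\mathrm{Exploit}_T=\Psi_T+O(1)$. With $r=r(A)$, it therefore suffices to prove that every $K$-run satisfies
$$\Psi_T-\Psi_0\le C(A,K)\,T^{r/(r+1)}.\tag{19}$$
We use induction on the total number of strategies.

**Step 1: Rank zero.** If $r=0$, then $A_{ss'}=b_s+c_{s'}$. Let $i,j$ be leading strategies at time $t+1$. Then
$$\Psi_{t+1}-\Psi_t\le(b_i-b^\top x_t)+(c^\top y_t-c_j).$$
The first term is $O\big(\sum_{s,\tilde s}|b_s-b_{\tilde s}|\,e^{-|U_{t+1}(s)-U_{t+1}(\tilde s)|}\big)$. Each score difference is an arithmetic progression with step $b_s-b_{\tilde s}$, so the sum over $t$ is $O(1)$. The second term is handled in the same way.

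**Step 2: Deleting strategies.** Now let $r\ge1$, let $T$ be large, and put $B=\lceil T^{r/(r+1)}\rceil$. Call a strategy *active* on an interval $J$ if its lag is at most $B$ at some time in $J$. Leaders are always active.

Inactive strategies receive total probability $O(Te^{-B})$ during $J$. Conditioning play on the active strategies thus changes scores by $O(1)$, and gives an $O(K)$-run on the active submatrix $A'$. If $A'$ is proper, induction bounds the growth of $\Psi$ on $J$ by
$$O\big(|J|^{r'/(r'+1)}\big),\qquad r'=r(A')\le r.\tag{20}$$

**Step 3: No equalising pair.** Suppose no mixed $x,y$ make both $Ay$ and $A^\top x$ constant vectors. Write $\operatorname{osc}$ for maximum minus minimum. By compactness, $\operatorname{osc}(Ay)+\operatorname{osc}(A^\top x)\ge c>0$ for all mixed $x,y$.

Hence $W_t=\operatorname{osc}U_t+\operatorname{osc}V_t$ satisfies $W_s+W_t\ge c|t-s|$. If $t_0$ minimises $W$ on $[0,T]$, then $W_t\ge c|t-t_0|/2$.

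Lags change by $O(1)$ per round. So for suitable constants $c'$ and $C$, every interval of length at most $c'D$ at distance $D\ge CB$ from $t_0$ has an inactive strategy. Cover each dyadic range of distances by $O(1)$ such intervals. The bounds (20) sum to $O(B)$, and the times within $CB$ of $t_0$ contribute $O(B)$. This proves (19) in this case.

**Step 4: An equalising pair.** Otherwise, after subtracting a constant from $A$, there are mixed $x^*,y^*$ with $x^{*\top}A=0$ and $Ay^*=0$. The subtraction changes neither the lags nor $\Psi$. Now $\operatorname{rank}A=r$, because every vector is a zero-sum vector plus a multiple of $x^*$ or $y^*$.

Cut time into $O(T/B)$ blocks of length at most $B$. Call a block *full* if its active submatrix has $r'=r$. By (20), any collection of blocks that are not full contributes $O((T/B)B^{(r-1)/r})=O(B)$.

Consider two full blocks, possibly equal, with the same active strategies. Let $s$ be the start of the first and $t$ the end of the second, and put $Y=\sum_{s\le i<t}y_i$. At both times the active rows have lag $O(B)$. So the difference of any two active rows of $A$ has inner product $O(B)$ with $Y$.

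These differences span a space of dimension at least $r$, which must be the whole row space. Thus $\|AY\|_\infty=O(B)$. The same holds for columns, so $\Psi_t-\Psi_s=O(B)$.

Scan the blocks in order. At each full block, jump to the end of the last block with the same active strategies. There are at most $2^{|S_1|+|S_2|}$ jumps, each costing $O(B)$. This proves (19). □

## C PROOF OF THEOREM 10

**Part (i).** After finitely many rounds the populations are constant, and VDO is MWU on the restricted game. From then on, a best response to each target lies in the population. Each target is within $O(1/T)$ of the overall average. So full and restricted exploitability differ by $O(1/T)$, and Theorem 6 applies.

**Part (ii).** Let $n=k-2$, and let $A$ be the stopping game of Proposition 5 with $\boldsymbol\alpha\in\mathcal B_\delta$. Add guides $g_0,g_1$, and start both populations at $g_0$. For *ordinary* strategies $s,s'\le n$, set
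$$\hat A_{ss'}=A_{ss'}/\eta,\qquad \hat A_{g_1g_0}=0.9,$$
$$\hat A_{sg_0}=0.8-\epsilon\mu_s^2,\qquad \hat A_{sg_1}=0.7-\epsilon(1-\mu_s)^2.$$
Complete the entries involving guides by skew-symmetry. The numbers $\mu_s\in[0,1]$ are chosen below. Constants in this proof depend only on $n$ and $\eta$.

**Step 1: Discovery.** First take $\epsilon=b=0$. Consider the reference run in which both players add $g_1$ after round $0$, and add the ordinary strategy $t$ after round $t$, for $1\le t\le n$.

The unique best response to $g_0$ is $g_1$. Since $g_1$ strictly dominates $g_0$, the ratio of their weights strictly increases. Let $\mu_t$ be the share of $g_1$ within the guide mass of the target after round $t$. For either choice of target, $\mu_1<\dots<\mu_n$.

From round $1$ on, $g_0$ has weight at most $\frac12$ in play, and at most $\frac34$ in the target. An ordinary strategy earns $0.1$ less than $g_1$ against $g_0$, and $0.7$ more against everything else. So every ordinary strategy beats both guides against these targets by at least $0.1$.

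Now let $\epsilon>0$, keeping $b=0$. Against a target with guide mass $w>0$ and share $\mu$, the payoff of $s$ is a term independent of $s$ minus $\epsilon w(\mu-\mu_s)^2$. By continuity, for small $\epsilon$ VDO makes exactly the discoveries of the reference run, each as a unique best response. This remains true for all sufficiently small $b>0$, uniformly in $\boldsymbol\alpha$. The run then depends continuously on $\boldsymbol\alpha$, and all payoffs lie in $[-1,1]$.

**Step 2: The guides disappear.** From round $1$ on, every ordinary strategy gains at least $0.2$ per round on both guides. So the guides have total weight $O(e^{-\eta t/5})$.

Let $z_t$ be the pair of virtual log-weight vectors of the ordinary strategies, modulo constants. Then $z_0$ is uniform, and
$$z_{t+1}=F_{\boldsymbol\alpha}(z_t)+O\big((\epsilon+b)\,e^{-\eta t/5}\big),$$
where $F_{\boldsymbol\alpha}$ is the map of Appendix A, Step 7.

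The map $F_{\boldsymbol\alpha}-\mathrm{id}$ is $O(b)$-Lipschitz. So for small $b$, both $F_{\boldsymbol\alpha}$ and its inverse are $e^{\eta/20}$-Lipschitz. It follows that $F_{\boldsymbol\alpha}^{-t}z_t$ converges, uniformly in $\boldsymbol\alpha$, to a continuous limit $\psi(\boldsymbol\alpha)$ within $O(\epsilon+b)$ of the uniform state. It also follows that $z_t-F_{\boldsymbol\alpha}^t\psi(\boldsymbol\alpha)\to0$.

**Step 3: Applying the cascade.** The radius $\delta$ does not depend on $b$. So we may take $\epsilon$ and then $b$ small enough that $\psi$ maps into $\mathcal B_{\delta/2}$. Proposition 5(ii) gives an $\boldsymbol\alpha$ for which the energy of $z_T$ is $\Theta(T^{1-1/n})$.

The guides have bounded total weight over the whole run, and their scores are not maximal for large $T$. The computation in Lemma 2(ii) therefore shows that $\eta T\,\mathrm{Exploit}_T$ equals this energy up to $O(1)$. Hence $\mathrm{Exploit}_T=\Theta(T^{-1/(k-2)})$. □
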